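# The Price of Consistency at a Pole for Linear Density Estimators on the Half-Line

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bouezmarni and Scaillet showed that the gamma kernel estimator and the Poisson smoothed histogram tend to infinity at $x=0$ whenever the density does. We determine how accurate a linear estimator with this property can be, allowing non-random kernels of any shape and sign. Over a Hölder ball of smoothness $\beta>1$, the best root mean squared error at zero has exact order $n^{-(\beta+1)/(2\beta+4)}$. For $\beta=2$ this is $n^{-3/8}$, strictly between the rate $n^{-1/3}$ of the gamma kernel and the minimax rate $n^{-2/5}$. A linear estimator with an error of smaller order tends to zero, along a subsequence, at some gamma mixture with a pole. If consistency for bounded continuous densities and for poles is required along every sequence $x_n\to0$, then the best mean integrated squared error on $[0,1]$ has exact order $n^{-4(\beta+1)/(4\beta+7)}$ for $\beta\ge2$. We also characterize the consistent linear estimators which detect poles, and obtain the exact rates when only poles in $L_p$ have to be detected. The loss at zero disappears if nonlinear estimators are allowed, or if the poles are monotone.

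*Key words and phrases*: gamma kernel, boundary kernel, unbounded density, generalized kernel estimator, lower bound, total regularity. *MSC*: 62G07, 62G20.

## 1 Introduction

A density on $[0,+\infty)$ can cause two difficulties at the origin. It may be smooth with a nonzero slope, which produces boundary bias, or it may tend to infinity. The first difficulty is usually handled by kernels which take negative values (Müller (1991), Jones (1993)). For twice differentiable densities these reach the minimax rate $n^{-2/5}$ at $x=0$. The second was addressed by Bouezmarni and Scaillet (2003), with income data in view. Their Theorems 5.1 and 5.2 show that the gamma kernel estimator of Chen (2000) and the smoothed histogram of Gawronski and Stadtmüller (1980) tend to infinity in probability at a pole.

Results of the same kind have since been obtained for Bernstein estimators (Bouezmarni and Rolin (2007)), generalized gamma kernels (Hirukawa and Sakudo (2015)) and truncated gamma kernels (Funke and Hirukawa (2016)). They give sufficient conditions for particular non-negative kernels. The accuracy of such kernels has been studied separately. At zero the gamma kernel estimator converges only at rate $n^{-1/3}$ when $f(0)f'(0)\neq0$ (see Zhang (2010)), and globally it is not minimax for smoothness above two (Ouimet (2026)). Higher order bias corrections are available (Igarashi and Kakizawa (2020)). We know of no earlier result on how much accuracy is compatible with consistency at poles.

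We answer this question for the whole class of linear estimators, also called generalized kernel estimators, to which both estimators of Bouezmarni and Scaillet belong. For Hölder smoothness $\beta$ the rates are as follows. The middle column is new, and we prove matching upper and lower bounds for it.

| | Gamma kernel | Best linear estimator consistent at poles | Minimax |
|---|---|---|---|
| Root MSE at $0$, $\beta>1$ | $n^{-1/3}$ | $n^{-(\beta+1)/(2\beta+4)}$ | $n^{-\beta/(2\beta+1)}$ |
| MISE on $[0,1]$, $\beta\ge2$ | $n^{-4/5}$ | $n^{-4(\beta+1)/(4\beta+7)}$ | $n^{-2\beta/(2\beta+1)}$ |

In the first row, consistency is required at $x=0$ only. In the second it is required along all sequences $x_n\to0$, both for poles and for bounded continuous densities. The gamma kernel estimator meets both requirements. Hence the consistency theorems of Bouezmarni and Scaillet extend to estimators which are faster by a power of $n$, but to no linear estimator which is minimax at the boundary.

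Several of our tools are classical. The characterization in Section 3 is a statistical counterpart of W. A. Hurwitz's theorem on totally regular summation methods, that is, methods which also preserve the limit $+\infty$ (Hardy (1949), Chapter III). Here a density must be integrable, so the kernel may keep a bounded negative part, and this produces the new exponents. The counterexamples use the gliding hump method, in the spirit of Devroye and Lugosi (2002). The global lower bound uses localized versions of Korovkin's test functions. The estimator of Section 4 is a generalized jackknife (Schucany and Sommers (1977)) whose bandwidths are taken of different orders.

Section 2 sets out the estimators, the densities and the risks. Section 3 characterizes consistency at poles. Section 4 gives the optimal rate at $x=0$, and Section 5 gives the optimal rates near zero and for the MISE. Section 6 concludes. The proofs are in the appendix.

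## 2 Linear estimators and densities with a pole

Let $X_1,\dots,X_n$ be independent with density $f$ on $[0,+\infty)$. A *linear estimator* (Walter and Blum (1979)) has the form

$$\hat f_n(x)=\frac1n\sum_{i=1}^nK_n(x,X_i),$$

where $K_n$ is any non-random real Borel function on $[0,+\infty)^2$.

**Example 1.** The gamma kernel estimator $\hat f^G_b$ has kernel $t^{x/b}e^{-t/b}/\{b^{x/b+1}\Gamma(x/b+1)\}$. In particular $\hat f^G_b(0)=(nb)^{-1}\sum_ie^{-X_i/b}$. The Poisson smoothed histogram has kernel $ke^{-kx}(kx)^j/j!$ for $j/k<t\le(j+1)/k$.

**Example 2.** A second order boundary kernel has $K_n(0,t)=b^{-1}K(t/b)$, with $K$ bounded, $\int_0^\infty K=1$ and $\int_0^\infty tK(t)\,dt=0$. Such a $K$ is negative on a set of positive measure.

Throughout we fix $p\in[1,\infty)$, put $\gamma=1/p$, and let $q$ be the conjugate exponent of $p$. We use three classes of densities.

- $\mathcal B$ consists of the bounded continuous densities on $[0,+\infty)$.
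- $\mathcal P_p$ consists of the densities in $L_p$ which are continuous on $(0,+\infty)$, bounded on $[1,+\infty)$, and satisfy $f(t)\to+\infty$ as $t\downarrow0$. The case $p=1$ leaves the size of the pole unrestricted and gives the rates in the table.
- $\Sigma$ consists of the densities with $\|f\|_{(\beta)}\le L$. Here $\beta>1$ and $L>0$ are fixed, $\ell$ is the largest integer strictly below $\beta$, and

$$\|g\|_{(\beta)}=\max_{0\le i\le\ell}\|g^{(i)}\|_\infty+\sup_{s\ne t}\frac{|g^{(\ell)}(t)-g^{(\ell)}(s)|}{|t-s|^{\beta-\ell}} .$$

Accuracy is measured on $\Sigma$ only, by

$$R_n(x)=\sup_{f\in\Sigma}\big\{\mathbb E(\hat f_n(x)-f(x))^2\big\}^{1/2},\qquad M_n=\sup_{f\in\Sigma}\mathbb E\int_0^1(\hat f_n-f)^2 .$$

At a pole we ask for divergence, with no rate and no uniformity in $f$. We write $a^+=\max(a,0)$, $a^-=\max(-a,0)$ and $a\wedge n=\min(a,n)$.

## 3 Characterization of consistency at a pole

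We start with a single evaluation point for each $n$.

**Theorem 3.1 (Criterion for Consistency at a Pole)**
*Let $T_n=n^{-1}\sum_i\kappa_n(X_i)$ satisfy $T_n\xrightarrow{P}f(0)$ for every $f\in\mathcal B$. If*

$$\limsup_{n\to\infty}\|\kappa_n^-\wedge n\|_{L_q(0,\delta)}<\infty\quad\text{for some }\delta>0,\tag{1}$$

*then $T_n\xrightarrow{P}+\infty$ for every $f\in\mathcal P_p$. If (1) fails, there is an $f\in\mathcal P_p$ for which $T_n\xrightarrow{P}-\infty$ along a subsequence.*

For $p=1$, condition (1) says that the kernels are eventually bounded below by one constant, almost everywhere on one neighbourhood of zero.

To describe the estimated curve near zero we use two conditions. The first follows from uniform weak consistency on $[0,1]$ for all $f\in\mathcal B$.

**Condition 1 (Bounded densities)** $\hat f_n(x_n)\xrightarrow{P}f(0)$ *for every $f\in\mathcal B$ and every sequence $x_n\to0$ in $[0,+\infty)$.*

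**Condition 2 (Poles)** $\hat f_n(x_n)\xrightarrow{P}+\infty$ *for every $f\in\mathcal P_p$ and every such sequence.*

**Corollary 3.1** *A linear estimator satisfying Condition 1 satisfies Condition 2 if and only if there are $\delta>0$ and $C_0<\infty$ such that, for all large $n$,*

$$\sup_{0\le x\le\delta}\|K_n^-(x,\cdot)\wedge n\|_{L_q(0,\delta)}\le C_0.\tag{2}$$

**Remark 1** As a function of $t$, the gamma kernel is a density with mean $x+b$, bounded by $1/b$. So Condition 1 holds when $b\to0$ and $nb\to\infty$, and Condition 2 follows. The same argument applies to the Poisson smoothed histogram with $b=1/k$. Bouezmarni and Scaillet assume $nb^2\to\infty$.

**Remark 2** In Example 2, with $b\to0$ and $nb\to\infty$, the estimator is consistent at zero on $\mathcal B$, but the norm in (1) is at least of order $b^{-\gamma}$. Every such estimator therefore tends to $-\infty$, along a subsequence, at some density which tends to $+\infty$.

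## 4 The optimal rate at $x=0$

Remark 2 excludes signed kernels of a fixed shape. We now allow all kernels. Put

$$s_0=\frac{\beta+\gamma}{1+\gamma},\qquad b_0=n^{-1/(2s_0+1)},\qquad r_n=n^{-s_0/(2s_0+1)}=n^{-\frac{p\beta+1}{2p\beta+p+3}} .$$

Since $1<s_0<\beta$, the rate $r_n$ lies strictly between $n^{-1/3}$ and $n^{-\beta/(2\beta+1)}$. For $\beta=2$ it equals $n^{-3/8}$ when $p=1$ and $n^{-5/13}$ when $p=2$.

The main lower bound needs no consistency assumption, and its counterexample is a scale mixture of gamma densities of shape two.

**Theorem 4.1 (Lower Bound at Zero)**
*Let $\hat f_n$ be a linear estimator with $\liminf_nR_n(0)/r_n=0$. Then there is a density $f\in\mathcal P_p$ of the form*

$$f(t)=\int s^2te^{-st}\,\pi(ds),\qquad\pi\text{ a probability measure on }[1,+\infty),\tag{3}$$

*for which $\hat f_n(0)\xrightarrow{P}0$ along a subsequence.*

To attain the bound we extrapolate gamma kernel estimates to bandwidth zero. For $h\ge2b$, let $a_0=b$ and $a_j=jh$ for $1\le j\le\ell$, and set

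$$\tilde f_{b,h}=\sum_{j=0}^{\ell}c_j\hat f^G_{a_j}(0),\qquad c_j=\prod_{i\ne j}\frac{a_i}{a_i-a_j}.$$

**Theorem 4.2 (Upper Bounds at Zero)**

*(i) Take $b=b_0$ and $h=b_0^{1/(1+\gamma)}$. Then $\tilde f_{b,h}$ has risk $R_n(0)=O(r_n)$. It tends in probability to $f(0)$ for every $f\in\mathcal B$, and to $+\infty$ for every $f\in\mathcal P_p$.*

*(ii) Let $0\le\alpha<1$. Take $b=n^{-1/(2\beta+1)}$ and $h=\lambda b$, where $\lambda$ is a sufficiently large constant depending on $\alpha$ and $\ell$. Then $R_n(0)=O(n^{-\beta/(2\beta+1)})$. Moreover $\tilde f_{b,h}\xrightarrow{P}+\infty$ for every $f\in\mathcal P_1$ such that $t^{-\alpha}f(t)$ is non-increasing near zero.*

For $\beta=2$ and $p=1$, the rate optimal estimator of part (i) is simply

$$\frac{h\hat f_b^G(0)-b\hat f_h^G(0)}{h-b},\qquad b=n^{-1/4},\quad h=n^{-1/8}.$$

Part (ii) identifies the poles which cause the loss. For a density (3), $f(t)/t$ is decreasing. So if we ask for divergence only when $t^{-\alpha}f(t)$ is non-increasing near zero, there is no loss for $\alpha<1$, and the full loss occurs at $\alpha=1$. Monotone poles correspond to $\alpha=0$.

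**Remark 3** Linearity cannot be dropped from Theorem 4.1. Take $\tilde f_{b,h}$ as in (ii) and $a=n^{-1/4}$. By Remark 1, $\max\{\tilde f_{b,h},\hat f_a^G(0)-1\}$ diverges at every $f\in\mathcal P_1$. On $\Sigma$ its absolute error exceeds that of $\tilde f_{b,h}$ by at most $(\hat f^G_a(0)-1-f(0))^+$. By (6) below, this has second moment at most $2a^{-2}e^{-na^2/2}$ for large $n$, so the minimax rate is kept. Cai and Low (2004) found other gains from nonlinearity over unions of convex classes.

## 5 The optimal rates near zero and for the MISE

Although the pole is at a single point, the constraint (2) holds on a fixed interval. It therefore affects the global risk. Put

$$m=\min(\beta,2),\qquad s_1=\frac{m(\beta+\gamma)}{m+\gamma},\qquad b_1=n^{-1/(2s_1+1)},$$

$$w(x)=\min\{b_1,\max(b_0,x/2)\},\qquad\rho_n(x)=\{nw(x)\}^{-1/2}.$$

We have $s_0<s_1\le\beta$, with $s_1<\beta$ exactly when $\beta>2$. The function $\rho_n$ decreases from $r_n$ at zero to $n^{-s_1/(2s_1+1)}$ for $x\ge2b_1$.

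**Theorem 5.1 (Lower Bounds Near Zero)**
*Let $\hat f_n$ be a linear estimator satisfying Conditions 1 and 2. There are $c,\delta>0$, depending on the estimator, such that for all large $n$:*

*(i) $R_n(x)\ge c\rho_n(x)$ for all $x\in[0,\delta/2]$;*

*(ii) if $\beta\ge2$, then $M_n\ge c\,n^{-2s_1/(2s_1+1)}$.*

We now construct an estimator which attains these bounds at all points simultaneously. Write $w=w(x)$, $h=\rho_n(x)^{1/(\beta+\gamma)}$ and $z=\max(x,b_0)$. Let $U_x$ be the uniform density on $[z-w,z+w]$, which is contained in $[0,+\infty)$, and let $\mu_j=\int(t-x)^jU_x(t)\,dt$. For $1\le j\le\ell$, let $Q_j$ be the polynomial of degree at most $\ell$ on $[0,1]$, extended by zero, such that $\int_0^1u^iQ_j(u)\,du=\mathbf 1\{i=j\}$ for $0\le i\le\ell$. Define

$$K_n(x,t)=U_x(t)-D_x(t),\qquad D_x(t)=\sum_{j=1}^\ell\frac{\mu_j}{h^{j+1}}\,Q_j\Big(\frac{t-x}{h}\Big).\tag{4}$$

The bias correction $D_x$ is spread over a much longer interval than $U_x$, which keeps it small enough for (2).

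**Theorem 5.2 (A Rate Optimal Estimator)**
*The estimator with kernel (4) satisfies $R_n(x)=O(\rho_n(x))$ uniformly in $x\ge0$, and $M_n=O(n^{-2s_1/(2s_1+1)})$. It satisfies Conditions 1 and 2. More precisely:*

*(i) if $f\in\mathcal B$, then $\hat f_n\to f$ uniformly on compact sets, almost surely;*

*(ii) if $f\in\mathcal P_p$ and $x_n\to0$, then $\hat f_n(x_n)\to+\infty$ almost surely;*

*(iii) for every density $f$, $\int_0^\infty|\hat f_n-f|\to0$ almost surely.*

This estimator thus has all three consistency properties studied by Bouezmarni and Scaillet. For $\beta=4$ and $p=1$ its MISE is of order $n^{-20/23}$, compared with $n^{-4/5}$ for the gamma kernel and the minimax rate $n^{-8/9}$.

## 6 Concluding remarks

For linear estimators, consistency at all poles acts as a loss of smoothness. At the boundary, $\beta$ is replaced by $(\beta+1)/2$. On a neighbourhood of the boundary, under Conditions 1 and 2 and for $\beta\ge2$, it is replaced by $2(\beta+1)/3$.

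These results concern orders of magnitude and non-random kernels. The optimal estimators use the value of $\beta$ and may take negative values. Taking the positive part preserves their risk bounds and consistency properties. We have not determined which data-driven bandwidth rules make an ordinary boundary kernel consistent at all poles.

## A Appendix

The letters $c$ and $C$ denote positive constants which do not depend on $n$ or $x$. For an event $E$ determined by $n$ observations and for densities $f,g$,

$$|\mathbb P_f(E)-\mathbb P_g(E)|\le n\|f-g\|_1.\tag{5}$$

Let $F$ and $F_n$ be the true and empirical distribution functions, and let $\mathrm{TV}$ denote total variation. Integration by parts and the inequality of Massart (1990) give

$$\Big|\int\kappa\,d(F_n-F)\Big|\le\mathrm{TV}(\kappa)\,\|F_n-F\|_\infty,\qquad\mathbb P(\|F_n-F\|_\infty>\epsilon)\le2e^{-2n\epsilon^2}.\tag{6}$$

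### A.1 Proofs for Section 3

**Lemma A.1** *Let $T_n$ be as in Theorem 3.1 and let $g\in\mathcal B$. Draw the $n$ observations from the mixture $(1-\eta_n)g+u_n$, where $u_n\ge0$ and $\eta_n=\int u_n\le1$, recording the component from which each one comes. Write $T_n=T_n'+T_n''$ for the contributions of $g$ and of $u_n$. Then $T_n'-(1-\eta_n)g(0)\xrightarrow{P}0$.*

**Proof.** We use Theorem 1 of Section XVII.1 in Feller (1971): if $\varphi_n$ are characteristic functions and $\varphi_n^n$ has a continuous limit, then $n(\varphi_n-1)$ has a continuous limit $\psi$, and $\varphi_n^n\to e^\psi$.

Let $\varphi_n$ be the characteristic function of $\kappa_n(Y)/n$, where $Y$ has density $g$. By assumption $\varphi_n^n(s)\to e^{isg(0)}$. Since $\psi$ is continuous and $\psi(0)=0$, we get $n(\varphi_n(s)-1)\to isg(0)$. The characteristic function of $T_n'$ is therefore

$$\{1+(1-\eta_n)(\varphi_n(s)-1)\}^n=e^{is(1-\eta_n)g(0)}+o(1).\qquad\blacksquare$$

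**Proof of Theorem 3.1**

*Sufficiency.* Assume (1), and fix $f\in\mathcal P_p$ and $A>0$. Take $\epsilon\le\delta$ so small that $f\ge A$ on $(0,\epsilon]$ and $\int_0^\epsilon f<1$. Let $\chi$ be continuous with values in $[0,1]$, equal to one near zero and to zero beyond $\epsilon$. Put $u=\chi\cdot(f-A)$ and $\eta=\int u$. Then $f=(1-\eta)g+u$, where $g\in\mathcal B$ and $(1-\eta)g(0)=A$. By Lemma A.1, $T_n'\xrightarrow{P}A$.

If $T_n''\le-1$, then the sum of $(\kappa_n^-(X_i)\wedge n)/n$ over the observations from $u$ is at least one. By the inequalities of Markov and Hölder, for large $n$,

$$\mathbb P(T_n''\le-1)\le\int(\kappa_n^-\wedge n)\,u\le C\|f\|_{L_p(0,\epsilon)} .$$

Letting $n\to\infty$ and then $\epsilon\to0$ gives $\mathbb P(T_n\le A-2)\to0$. Since $A$ is arbitrary, $T_n\xrightarrow{P}+\infty$.

*Necessity.* Assume that (1) fails. We first prove the following claim. For every $g\in\mathcal B$ and $\epsilon\in(0,1/2)$, there are $n>1/\epsilon$ and a continuous $u\ge0$ with compact support in $(0,\epsilon)$ such that $\int u\le\|u\|_p\le\epsilon$ and

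$$\mathbb P(T_n>-1/\epsilon)<\epsilon\quad\text{under the density }(1-\textstyle\int u)\,g+u.\tag{7}$$

Put $v_n=(\kappa_n^-\wedge n)\mathbf 1_{(0,\epsilon)}$. Along a subsequence, $\|v_n\|_q\to\infty$. By duality there are $u_n\ge0$, vanishing where $v_n=0$, with $\|u_n\|_p=\epsilon/2$ and $\int u_nv_n\to\infty$ along that subsequence.

In the notation of Lemma A.1 we have $T_n''\le-S_n$, where $S_n$ is the sum of $v_n(X_i)/n$ over the observations from $u_n$. This is a sum of $n$ independent variables with values in $[0,1]$. Its mean is $\int u_nv_n$, and its variance is at most its mean. Hence $S_n\xrightarrow{P}\infty$, while $T_n'$ is bounded in probability. So (7) holds with $u=u_n$ for some large $n$. Fix this $n$ and approximate $u_n$ in $L_p(0,\epsilon)$ by a non-negative continuous function with compact support in $(0,\epsilon)$. The claim follows from (5).

We now iterate, starting from $f_0(t)=e^{-t}$ and $n_0=1$. At step $j$, put $\epsilon_j=2^{-j-1}/n_{j-1}$. Let $d_j$ be continuous with values in $[0,1]$, equal to one near zero and to zero beyond $\epsilon_j^p$. Apply the claim with $\epsilon_j$ and $g_j=(1-\int d_j)f_{j-1}+d_j$. This gives $n_j>n_{j-1}$ and a function which we now call $u_j$. Set $f_j=(1-\int u_j)g_j+u_j$.

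Since $\|f_j-f_{j-1}\|_1\le4\epsilon_j$, the $f_j$ converge in $L_1$ to a density

$$f(t)=ae^{-t}+\sum_{j\ge1}\{a_jd_j(t)+a_j'u_j(t)\},$$

where $a=\prod_j(1-\int d_j)(1-\int u_j)>0$ and $a_j,a_j'\in[a,1]$. The series is locally finite on $(0,+\infty)$, vanishes on $[1,+\infty)$, and converges in $L_p$. Each $d_j$ equals one near zero, so $f(t)\to+\infty$ as $t\downarrow0$. Thus $f\in\mathcal P_p$. Finally $n_j\|f-f_j\|_1\le2^{1-j}$, so (5) and (7) give

$$\mathbb P_f(T_{n_j}>-1/\epsilon_j)\le\epsilon_j+2^{1-j}\longrightarrow0.\qquad\blacksquare$$

**Proof of Corollary 3.1**

If (2) holds, apply Theorem 3.1 to $\kappa_n=K_n(x_n,\cdot)$. Otherwise there are $n_1<n_2<\cdots$ and $y_j\le1/j$ with $\|K_{n_j}^-(y_j,\cdot)\wedge n_j\|_{L_q(0,1/j)}>j$. Put $x_{n_j}=y_j$, and $x_n=0$ for all other $n$. Then (1) fails for $\kappa_n=K_n(x_n,\cdot)$, so Condition 2 fails. $\blacksquare$

### A.2 Proofs for Section 4

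For $g\ge0$ put

$$N(g)=\|g\|_{(\beta)}+\int g,\qquad B_x(g)=\int K_n(x,t)g(t)\,dt-g(x).$$

**Lemma A.2** *Let $g\ge0$ and $0<N(g)<\infty$. If $R_n(x)<\infty$, then*

$$|B_x(g)|\le CR_n(x)N(g),\qquad\int K_n(x,t)^2g(t)\,dt\le C\{nR_n(x)^2+1\}N(g).\tag{8}$$

*If $M_n<\infty$, then*

$$\int_0^1B_x(g)^2dx\le CM_nN(g)^2,\qquad\int_0^1\!\!\int K_n(x,t)^2g(t)\,dt\,dx\le C(nM_n+1)N(g).\tag{9}$$

*The constant $C$ depends only on $L$.*

**Proof.** Let $f_*$ be an exponential density whose rate is so small that $\|f_*\|_{(\beta)}\le L/2$. With $a=\min(1,L/2)/N(g)$, the density $f=ag+(1-a\int g)f_*$ belongs to $\Sigma$. We have $a|B_x(g)|\le|B_x(f)|+|B_x(f_*)|$, and the two terms on the right are absolute biases at members of $\Sigma$. Also

$$a\int K_n^2g\le\int K_n^2f=n\operatorname{Var}\hat f_n(x)+\{\mathbb E\hat f_n(x)\}^2\le3n\,\mathbb E(\hat f_n(x)-f(x))^2+2L^2 .$$

These bounds give (8), and integration in $x$ gives (9). $\blacksquare$

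**Proof of Theorem 4.1**

Write $\kappa=K_n(0,\cdot)$, and let $n$ run through a subsequence along which $\theta_n=R_n(0)/r_n\to0$. Put $h_0=b_0^{1/(1+\gamma)}$, so that $r_n=h_0^{\beta+\gamma}$ and $nr_n^2=1/b_0$.

*Step 1: three test functions.* Fix $A\ge1$, and put $\sigma=A/h_0$ and $\tau=1/b_0$. Then $\sigma\to\infty$ and $\tau/\sigma=h_0^{-\gamma}/A\to\infty$. We have $N(e^{-\sigma t})\le C\sigma^\beta$ and $N(te^{-\sigma t})\le C\sigma^{\beta-1}$. By (8),

$$\Big|\int\kappa\,e^{-\sigma t}dt-1\Big|\le C\theta_nA^\beta h_0^\gamma\to0,\qquad\Big|\int\kappa\,\tau te^{-\sigma t}dt\Big|\le C\theta_nA^{\beta-1}\to0.\tag{10}$$

By the Cauchy–Schwarz inequality and (8),

$$\Big(\int\kappa\,e^{-\tau t}dt\Big)^2\le\frac1{2\tau-1}\int\kappa^2e^{-t}dt\le C(\theta_n^2+b_0)\to0.\tag{11}$$

Moreover, for every $n$,

$$\|\tau te^{-\sigma t}\|_1=\tau\sigma^{-2}\le A^{-2},\qquad\|\tau te^{-\sigma t}\|_p=C\tau\sigma^{-1-\gamma}=CA^{-1-\gamma}.\tag{12}$$

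So the function $\tau te^{-\sigma t}+e^{-\tau t}$ has small norm when $A$ is large, and it contributes almost nothing to the mean of the estimator. Yet it is at least $1/e$ on $[0,1/\sigma]$.

*Step 2: induction.* Start from $G_0(t)=te^{-t}$ and $n_0=\tau_0=1$. We shall choose $\sigma_j$ and $\tau_j$ with $2\tau_{j-1}\le\sigma_j\le\tau_j$, and define

$$G_j(t)=G_{j-1}(t)-(j-1)e^{-\sigma_jt}+j\tau_jte^{-\sigma_jt}+je^{-\tau_jt}.\tag{13}$$

Equivalently,

$$G_j(t)=te^{-t}+\sum_{i=1}^ji\tau_ite^{-\sigma_it}+\sum_{i=1}^{j-1}i(e^{-\tau_it}-e^{-\sigma_{i+1}t})+je^{-\tau_jt}.$$

Hence $G_j\ge0$, $\int G_j\ge1$, $G_j(0)=j$ and $N(G_j)<\infty$.

Suppose that $G_{j-1}$ and $n_{j-1}$ are fixed, and put $\epsilon_j=2^{-j}/n_{j-1}$. Choose $A$ so that both norms in (12) are at most $\epsilon_j/(2j)$. In (13), take the values $\sigma,\tau$ of Step 1 and let $n\to\infty$. By (8), $\int\kappa G_{j-1}\to j-1$. With (10) and (11) this gives

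$$\int\kappa G_j\to0.$$

For large $n$ we also have $G_j\le G_{j-1}+j(1+\tau/\sigma)e^{-t}$. By (8),

$$\frac1n\int\kappa^2G_j=O(r_n^2h_0^{-\gamma})=O(h_0^{2\beta+\gamma})\to0 .$$

Thus the mean and the variance of $\hat f_n(0)$ under the density $G_j/\int G_j$ both tend to zero. We can therefore fix $n=n_j>n_{j-1}$, and with it $\sigma_j$ and $\tau_j$, so large that:

- $2\tau_{j-1}\le\sigma_j\le\tau_j$;
- $G_j-G_{j-1}$ has norm at most $\epsilon_j$ in $L_1$ and in $L_p$;
- $|G_j-G_{j-1}|\le2^{-j}$ on $[1/j,+\infty)$, which is possible because $\tau=(\sigma/A)^{1+\gamma}$;
- $\mathbb P(|\hat f_{n_j}(0)|>1/j)\le1/j$ under $G_j/\int G_j$.

*Step 3: the limit.* The $G_j$ converge in $L_1$, in $L_p$, and uniformly away from zero, to

$$G(t)=te^{-t}+\sum_{j\ge1}j\big(\tau_jte^{-\sigma_jt}+e^{-\tau_jt}-e^{-\sigma_{j+1}t}\big).$$

On $[1/\tau_j,1/\sigma_j]$ we have $G\ge j/e$. On $[1/\sigma_{j+1},1/\tau_j]$ we have

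$$G(t)\ge je^{-\tau_jt}\big(1-e^{-(\sigma_{j+1}-\tau_j)t}\big)\ge je^{-1}(1-e^{-1/2}).$$

These intervals cover $(0,1/\sigma_1]$, so $f=G/\int G$ belongs to $\mathcal P_p$. It has the form (3), because

$$e^{-\tau_jt}-e^{-\sigma_{j+1}t}=\int_{\tau_j}^{\sigma_{j+1}}te^{-st}\,ds.$$

Finally $\|f-G_j/\int G_j\|_1\le2\|G-G_j\|_1\le2^{1-j}/n_j$. By (5),

$$\mathbb P_f(|\hat f_{n_j}(0)|>1/j)\le1/j+2^{1-j}\longrightarrow0.\qquad\blacksquare$$

**Proof of Theorem 4.2**

By Lagrange interpolation, $\sum_jc_ja_j^i=\mathbf 1\{i=0\}$ for $0\le i\le\ell$. Since $h\ge2b$, we have $1\le c_0\le2^\ell$ and $|c_j|\le Cb/h$ for $j\ge1$, with $C$ depending only on $\ell$. By Taylor's formula, uniformly on $\Sigma$,

$$\mathbb E\hat f_a^G(0)=\int_0^\infty f(au)e^{-u}du=\sum_{i=0}^\ell f^{(i)}(0)a^i+O(a^\beta).$$

Also $\operatorname{Var}\hat f_a^G(0)\le\|f\|_\infty/(2na)$. Hence

$$R_n(0)\le C\{bh^{\beta-1}+(nb)^{-1/2}\},$$

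which gives both risk bounds.

(i) For $f\in\mathcal B$, each $\hat f^G_{a_j}(0)$ tends to $f(0)$ in probability. The $c_j$ are bounded and sum to one, so the same holds for $\tilde f_{b,h}$. The negative part of its kernel is at most $Cbh^{-2}e^{-t/(\ell h)}$. The $L_q$ norm of this function is $O(bh^{-1-\gamma})=O(1)$, and Theorem 3.1 applies.

(ii) Since $nb^2\to\infty$, (6) gives $\tilde f_{b,h}-\mathbb E\tilde f_{b,h}\xrightarrow{P}0$ for every density. Suppose that $t^{-\alpha}f(t)$ is non-increasing on $(0,\delta]$, and put

$$I(a)=\int_0^\infty(f\mathbf 1_{(0,\delta]})(au)\,e^{-u}du.$$

As $a\to0$, we have $\mathbb E\hat f_a^G(0)=I(a)+O(a^{-1}e^{-\delta/a})$, and $I(a)\to\infty$ by Fatou's lemma. Monotonicity gives $I(j\lambda b)\le(j\lambda)^\alpha I(b)$. Therefore

$$\mathbb E\tilde f_{b,h}\ge(1-C\lambda^{\alpha-1})I(b)+o(1),$$

with $C$ depending only on $\ell$. The right side tends to infinity if $\lambda$ is large enough. $\blacksquare$

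### A.3 Proofs for Section 5

For $w\in[b_0,b_1]$, define $h$ by $h^{\beta+\gamma}=(nw)^{-1/2}$. Let $h_0$ and $h_1$ be its values at $w=b_0$ and $w=b_1$. Then

$$h_0^{1+\gamma}=b_0,\qquad h_1^{m+\gamma}=b_1^m,\qquad w\le b_1\le h_1\le h\le h_0\to0.\tag{14}$$

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

**Lemma A.3** *Let $w$ and $h$ be as above, let $\delta\le1$, and let $\nu\in[1,2]$ satisfy $h^{\nu+\gamma}\le w^\nu$. Let $\phi:[0,+\infty)\to[0,1]$ vanish outside $J=[0,\delta]\cap[y-4h,y+4h]$, for some $y$. Suppose that*

$$\|\kappa^-\wedge n\|_{L_q(0,\delta)}\le C_0,\qquad\int\kappa\phi\ge\frac34,\qquad\int\kappa(t)|t-y|^\nu\phi(t)\,dt\le C_1w^\nu .$$

*Then $V=\int_0^1\kappa^2\ge c/w$, where $c$ depends only on $C_0$ and $C_1$.*

**Proof.** We may assume that $V\le1/w$, so that $V/n\le h^{2\beta+2\gamma}\le h^\gamma$. Since $\kappa^-\le(\kappa^-\wedge n)+\kappa^2/n$, Hölder's inequality gives

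$$\int_J\kappa^-\le C_0(8h)^\gamma+h^\gamma.$$

Hence

$$\int\kappa^+|t-y|^\nu\phi\le C_1w^\nu+Ch^{\nu+\gamma}\le Cw^\nu .$$

By Markov's inequality, for a large enough constant $A$, the integral of $\kappa^+\phi$ over $\{|t-y|>Aw\}$ is at most $1/4$. Its integral over $\{|t-y|\le Aw\}$ is then at least $1/2$. The Cauchy–Schwarz inequality gives $1/4\le2AwV$. $\blacksquare$

**Proof of Theorem 5.1**

Take $\delta\le1$ and $C_0$ from Corollary 3.1. Let $n$ be large, and write $\kappa=K_n(x,\cdot)$ and $V(x)=\int_0^1\kappa^2$.

(i) Let $x\le\delta/2$ and $w=w(x)$. We may assume that $R_n(x)\le\rho_n(x)=h^{\beta+\gamma}$. Put $\phi(t)=\chi((t-x)/h)$. Since $N(\phi)\le Ch^{-\beta}$, (8) gives $\int\kappa\phi\ge1-Ch^\gamma\ge3/4$. We check the remaining assumptions of Lemma A.3 in two cases.

If $x\ge2b_1$, take $y=x$ and $\nu=m$. Here $w=b_1$, so $h^{m+\gamma}=w^m$. The function $|u|^m\chi(u)$ has a finite Hölder norm of order $\beta$ on $\mathbb R$, so $N(|t-x|^m\phi)\le Ch^{m-\beta}$. By (8),

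$$\int\kappa\,|t-x|^m\phi\le Ch^{m+\gamma}=Cw^m.$$

If $x<2b_1$, take $y=0$ and $\nu=1$. Here $x\le2w\le2h$, so $\phi$ vanishes beyond $4h$ and $N(t\phi)\le Ch^{1-\beta}$. By (14), $h^{1+\gamma}\le b_0\le w$. By (8),

$$\int\kappa\,t\phi\le x+Ch^{1+\gamma}\le Cw.$$

In both cases Lemma A.3, together with (8) for $g=e^{-t}$, gives

$$c/w\le V(x)\le C\{nR_n(x)^2+1\}.$$

Since $w\le b_1\to0$, we obtain $R_n(x)^2\ge c/(nw)$.

(ii) Now $m=2$. Take $w=b_1$ and $h=h_1$. We may assume that $M_n\le1/(nb_1)=h^{2\beta+2\gamma}$. For $i=0,1,2$ and integers $0\le j\le1/h$, put

$$g_{ij}(t)=h^\beta(2+t/h-j)^i\,\chi(t/h-j)\ge0.$$

Let $\xi_j$ be independent Bernoulli variables with parameter $1/2$, and let $g_i=\sum_j\xi_jg_{ij}$. The supports have bounded overlap, so $N(g_i)\le C$ for all values of the $\xi_j$. Since $B_x$ is linear,

$$\mathbb E_\xi B_x(g_i)^2\ge\operatorname{Var}_\xi B_x(g_i)=\frac14\sum_jB_x(g_{ij})^2 .$$

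Applying (9) to the $g_i$ and to $e^{-t}$ gives

$$\int_0^1\Big\{\sum_{i,j}B_x(g_{ij})^2+\frac{V(x)}n\Big\}dx\le C(M_n+1/n).$$

So there is an $x\in[0,\delta/2]$ with

$$\sum_{i,j}B_x(g_{ij})^2+\frac{V(x)}n\le C(M_n+1/n)\le Ch^{2\beta+2\gamma}.\tag{15}$$

Take $j=\lfloor x/h\rfloor$ and $\phi(t)=\chi(t/h-j)=h^{-\beta}g_{0j}(t)$, so that $\phi(x)=1$. The function $(t-x)^2\phi$ equals $h^{2-\beta}$ times a linear combination of $g_{0j},g_{1j},g_{2j}$ with bounded coefficients. Hence (15) gives

$$\int\kappa\phi\ge1-Ch^\gamma\ge\frac34,\qquad\int\kappa\,(t-x)^2\phi\le Ch^{2+\gamma}=Cw^2 .$$

Lemma A.3 with $y=x$ and $\nu=2$ yields $V(x)\ge c/b_1$. By (15), $M_n+1/n\ge c/(nb_1)$. The result follows because $b_1\to0$ and $1/(nb_1)=n^{-2s_1/(2s_1+1)}$. $\blacksquare$

**Proof of Theorem 5.2**

*Size of the correction.* We have $|t-x|\le2w$ on the support of $U_x$. The moment $\mu_1=(b_0-x)^+$ is nonzero only when $w=b_0$ and $h=h_0$, so $|\mu_1|\le h^{1+\gamma}$. If $2\le j\le\ell$, then $m=2$, and (14) gives $w^2\le h^{2+\gamma}$. Hence $|\mu_j|\le(2w)^j\le2^jh^{j+\gamma}$. It follows that

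$$|D_x|\le Ch^{\gamma-1}\mathbf 1_{[x,x+h]},\qquad\|D_x\|_1\le Ch^\gamma,\qquad\|D_x\|_q\le C.\tag{16}$$

*Risk.* By construction, $\int(t-x)^iK_n(x,t)\,dt=\mathbf 1\{i=0\}$ for $0\le i\le\ell$. By Taylor's formula and (16), the bias on $\Sigma$ is at most $C(w^\beta+h^{\beta+\gamma})$. This is at most $C\rho_n(x)$, because $w^\beta\le b_1^{s_1}\le\rho_n(x)$. The variance is at most $Ln^{-1}\int K_n^2\le C/(nw)$. Thus $R_n(x)\le C\rho_n(x)$, and

$$M_n\le\frac Cn\int_0^1\frac{dx}{w(x)}\le\frac Cn\Big(2+2\ln\frac{b_1}{b_0}+\frac1{b_1}\Big)=O\Big(\frac1{nb_1}\Big).$$

*Consistency.* The total variation of $K_n(x,\cdot)$ is at most $C/b_0\le Cn^{1/3}$. By (6) and the Borel–Cantelli lemma, for every density,

$$\Delta_n=\sup_{x\ge0}|\hat f_n(x)-\mathbb E\hat f_n(x)|\longrightarrow0\quad\text{almost surely.}\tag{17}$$

Part (i) follows from (16), (17) and the uniform continuity of $f$ on compact sets. Part (ii) follows from (17) and the bound

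$$\mathbb E\hat f_n(x_n)\ge\inf_{0<t\le x_n+2b_1}f(t)-C\|f\|_p\longrightarrow+\infty .$$

For (iii), fix $t$. The ranges $x\le2b_0$, $2b_0<x<2b_1$ and $x\ge2b_1$ contribute at most $1$, $\ln3$ and $1$ to $\int U_x(t)\,dx$. Splitting at $x=2b_1$ and using (14) and (16), we also get

$$\int|D_x(t)|\,dx\le C(b_1h_1^{\gamma-1}+h_1^\gamma)\le C.$$

Hence $\sup_t\int|K_n(x,t)|\,dx\le C$. Moreover $K_n(x,t)=0$ when $|x-t|>2h_0$. The operators $g\mapsto\int K_n(\cdot,t)g(t)\,dt$ are thus uniformly bounded on $L_1$, and they converge to the identity on continuous functions with compact support. So $\|\mathbb E\hat f_n-f\|_1\to0$ for every density $f$.

Finally, for $A>1$ and large $n$,

$$\|\hat f_n-\mathbb E\hat f_n\|_1\le A\Delta_n+C\{2-F_n(A-1)-F(A-1)\}.$$

Let $n\to\infty$ and then $A\to\infty$. $\blacksquare$
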